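\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{The threshold for variable selection with a diverging number of parameters, small leverage and bounded error variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study exact variable selection in a fixed-design linear model. The errors are independent and centered, with variances at most a known $\sigma^2$, and need not be identically distributed. The design satisfies the two conditions used to prove the oracle property of the adaptive Gril estimator: its normalized Gram matrix is well conditioned, and its largest leverage $h$ tends to zero, at any rate. For every such sequence of designs we determine how small the non-zero coefficients may be, when their number is unrestricted. Suppose they are at least $\eta$ in absolute value, and let $J_j$ be the minimum of $\frac12\sum_i\log\{1+(Xv)_i^2/(4\sigma^2)\}$ over all $v$ with $v_j=\eta$. Uniformly consistent selection is possible if $\sum_je^{-(1-\delta)J_j}\to0$ for some $\delta>0$, and only if $\sum_je^{-(1+\delta)J_j}\to0$ for every $\delta>0$. Sufficiency rests on a dimension-free theorem: any two convex sets of regression vectors can be tested with at least $1-11\sqrt h$ times the exponent of their hardest pair of points. The tests come from a minimax argument, not from an efficient algorithm. For i.i.d.\ errors, the sufficient condition gives the oracle property to an adaptive Gril estimator with modified weights, and it is necessary up to a constant factor in the exponents.
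\end{abstract}

\section{Introduction}
We are interested in recovering the relevant predictors in the linear model
\begin{equation}\label{model}
y=X\beta^*+\eps .
\end{equation}
Here $X=(x_{ij})$ is a deterministic $n\times p$ matrix of rank $p$, and $p$ may grow with $n$. The errors $\eps_i$ are independent, with mean $0$ and variance at most $\sigma^2$. The target is the set $\A=\{j:\beta_j^*\ne0\}$, and we assume that $|\beta_j^*|\ge\eta>0$ on $\A$.

An estimator has the oracle property (Fan and Li 2001, Zou 2006) if it finds $\A$ with probability tending to one and is asymptotically normal as if $\A$ were known. Zou and Zhang (2009) proved this property for the adaptive Elastic Net with diverging $p$. El Anbari and Mkhadri (2013) extended it to the adaptive Generalized Ridge-Lasso (AdaGril)
\begin{equation}\label{adagril}
\hat\beta=N\,\arg\min_\beta\Big\{\|y-X\beta\|^2+\lambda_2\beta^tQ\beta+\lambda_1^*\sum_j\hat\omega_j|\beta_j|\Big\},
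\end{equation}
where $Q$ is positive semi-definite, $N=\mathrm{diag}(1+\lambda_2Q_{jj}/n)$, and $\hat\omega_j=|\hat\beta_j^0|^{-\gamma}$ for an initial estimator $\hat\beta^0$.

These theorems ask very little of the errors and of the design. The errors may be skewed and heavy-tailed, and the leverages may tend to zero arbitrarily slowly. They ask a great deal of the signal. When $p=n^\nu$, conditions (C5) and (C6) of El Anbari and Mkhadri force $\eta\gg p^{1/\gamma}\sqrt{p/n}$, whereas the order $\sqrt{(\log p)/n}$ is enough for Gaussian errors. How far can the condition on $\eta$ be weakened, by any method, for a given design?

We answer this question through the numbers
\begin{equation}\label{J}
J(v)=\frac12\sum_{i=1}^n\log\Big(1+\frac{(Xv)_i^2}{4\sigma^2}\Big),\qquad J_j=\min\{J(v):v_j=\eta\}.
\end{equation}
Under the design conditions of the two papers above, consistent selection is possible exactly when $\sum_je^{-J_j}\to0$, up to a factor $1\pm\delta$ in the exponents. The criterion applies to each individual sequence of designs. It cannot be read from the Gram matrix and the hat matrix: we give two designs that share both and have thresholds of different orders.

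There are two difficulties. For the upper bound, each coefficient comes with $p-1$ nuisance parameters, which are too many for a union bound. We show that they cost only a fraction $O(\sqrt h)$ of the exponent, where $h$ is the largest leverage. For the lower bound, the least favorable perturbations of different coefficients may use the same observations and call for incompatible error laws. We show that they can be separated at negligible cost.

Section 2 gives the assumptions and reviews earlier work. The results are stated in Section 3. Section 4 concerns computation and tuning, Section 5 contains examples, and Section 6 is a discussion. The proofs are collected in Section 7.

\section{Selection under a variance bound}
\subsection{Assumptions and risks}
Let $V$ be the column space of $X$, let $H$ be the orthogonal projector on $V$, and put $h=\max_iH_{ii}$. We use the design conditions of Zou and Zhang (2009) and El Anbari and Mkhadri (2013).

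\medskip\noindent
(C1) The eigenvalues of $X^tX/n$ lie in $[b,B]$, for constants $0<b\le B<\infty$.\\
(C2) $\max_i\sum_jx_{ij}^2/n\to0$.

\medskip\noindent
Under (C1), condition (C2) is equivalent to the condition $h\to0$ of Huber (1973).

Let $\mathcal P$ be the class of laws of $\eps$ with independent centered coordinates of variance at most $\sigma^2$. Let $\Omega(\eta)$ be the set of vectors whose non-zero coordinates are at least $\eta$ in absolute value. The minimax selection error is
$$
\mathcal E(\eta)=\inf_{\hat\A}\ \sup_{\beta^*\in\Omega(\eta)}\ \sup_{\mathcal P}\ \Pr(\hat\A\ne\A).
$$
For non-empty sets $\Theta_0,\Theta_1\subset\R^p$, the minimax testing risk is
$$
\mathcal R(\Theta_0,\Theta_1)=\inf_{\varphi}\Big\{\sup_{\beta^*\in\Theta_0,\ \mathcal P}\E\varphi(y)+\sup_{\beta^*\in\Theta_1,\ \mathcal P}\E(1-\varphi(y))\Big\},
$$
where $\varphi$ takes values in $[0,1]$. Procedures may depend on $X$, $\sigma$ and $\eta$.

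\subsection{Known statistical properties}
For Gaussian errors, Butucea et al.\ (2018) found the exact selection threshold in the sequence model. Jin, Zhang and Zhang (2014) obtained design-dependent Hamming exponents for sparse Gram matrices, by optimizing over least favorable configurations. Gao and Stoev (2020) found sharp boundaries in the sequence model under prescribed non-Gaussian tails.

For heavy-tailed regression, Fan, Fan and Barut (2014) showed that the Lasso can need a polynomially stronger signal than a quantile method. Their positive results assume a quantile condition and regular error densities. Ndaoud and Tsybakov (2020) gave a median-of-means selector for random designs. Estimators with optimal deviations under moment conditions go back to Catoni (2012) for the mean. For regression with random design, see Hsu and Sabato (2016) and Tajdini et al.\ (2026). None of these results gives a sharp threshold for a general fixed design under a variance bound.

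The function $J$ has a simple origin. The largest Hellinger affinity of two laws on $\R$ with variances $\sigma^2$ and means differing by $x$ is $\{1+x^2/(4\sigma^2)\}^{-1/2}$, and two-point laws attain it (Nishiyama 2020). So $e^{-J(v)}$ is the largest affinity between $\beta$ and $\beta+v$ in model (\ref{model}). Two-point bounds are known to be nearly attained when the sets of marginal laws are convex (Donoho and Liu 1991, Goldenshluger, Juditsky and Nemirovski 2015). That theory does not apply here, because mixing laws with different means increases the variance. Its conclusion can in fact fail when $h$ is fixed (Proposition \ref{loss}).

\section{The selection threshold}
\subsection{Testing two convex hypotheses}
The first result is non-asymptotic and does not use (C1). It involves $n$ and $p$ only through $h$ and $J$.

\begin{thm}\label{test}
Let $\Theta_0,\Theta_1\subset\R^p$ be non-empty and convex, and let
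$J=\inf\{J(\beta_1-\beta_0):\beta_0\in\Theta_0,\ \beta_1\in\Theta_1\}$. Then
$$
\exp\big\{-(1+\sqrt h)J-\sqrt{2J}\big\}\ \le\ \mathcal R(\Theta_0,\Theta_1)\ \le\ \exp\big\{-(1-11\sqrt h)J\big\},
$$
and some test satisfies the upper bound.
\end{thm}

Thus $-\log\mathcal R\sim J$ whenever $h\to0$ and $J\to\infty$. No relation between $h$ and $J$ is needed. The theorem covers errors caused by many small fluctuations, errors caused by a few gross outliers, and combinations of the two.

\subsection{Model selection consistency when $p$ diverges}

\begin{thm}\label{select}
Assume model (\ref{model}), and let $J_j$ be given by (\ref{J}).
\begin{enumerate}
\item For every design, some selector has error probability at most $4\sum_je^{-(1-11\sqrt h)J_j}$, uniformly over $\Omega(\eta)$ and $\mathcal P$. Hence $\mathcal E(\eta)\to0$ if $h\to0$ and $\sum_je^{-(1-\delta)J_j}\to0$ for some $\delta>0$.
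\item Under (C1) and (C2), if $\sum_je^{-(1+\delta)J_j}\to\infty$ for some $\delta>0$, then $\mathcal E(\eta)\to1$.
\item Under (C1) and (C2), if $\mathcal E(\eta)\to0$, then $\sum_je^{-(1+\delta)J_j}\to0$ for every $\delta>0$.
\end{enumerate}
\end{thm}

\noindent{\bf Remark 1.} If $p\to\infty$ and all the $J_j$ are asymptotically equal, the minimax error passes from $1$ to $0$ as $J_j/\log p$ crosses $1$.

\medskip
\noindent{\bf Remark 2.} The errors used in part 2 have variance exactly $\sigma^2$. Each is Gaussian, or the sum of a Gaussian and a two-point variable. They are not identically distributed.

\subsection{Identically distributed errors and the oracle property}
We now return to the i.i.d.\ setting of El Anbari and Mkhadri (2013). Let $\hat\A$ be the selector of Theorem \ref{select}. In (\ref{adagril}), take $\lambda_1^*>0$, with $\hat\omega_j=0$ on $\hat\A$ and $\hat\omega_j=\infty$ elsewhere. If a fitted coefficient in $\hat\A$ is exactly zero, which can happen for discrete errors, replace it by $1/n$. Write $\Sigma_\A=X_\A^tX_\A$, and let $Q_\A$ and $N_\A$ be the principal submatrices indexed by $\A$.

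\begin{thm}\label{iid}
Assume (C1) and (C2). Let the errors be i.i.d.\ with a fixed law of mean $0$ and variance $\sigma^2$.
\begin{enumerate}
\item Let $\beta^*\in\Omega(\eta)$. Suppose that $\sum_je^{-(1-\delta)J_j}\to0$ for some $\delta>0$, that $\lambda_2\|Q\|/n\to0$, and that $\lambda_2\|Q\|\,\|\beta^*\|/\sqrt n\to0$. Then $\Pr(\{j:\hat\beta_j\ne0\}=\A)\to1$, and for deterministic unit vectors $u$,
$$
u^t\Sigma_\A^{1/2}(I+\lambda_2\Sigma_\A^{-1}Q_\A)N_\A^{-1}(\hat\beta_\A-\beta_\A^*)\to_d\mathrm N(0,\sigma^2).
$$
\item Let $\eps_i/\sigma$ have the Student density $\frac2\pi(1+x^2)^{-2}$. If $\sum_je^{-17J_j}\to\infty$, then the worst error over $\Omega(\eta)$ of any selector stays bounded away from zero, even if the error law is known.
\end{enumerate}
\end{thm}

The law in part 2 has all moments of order below three. It therefore satisfies the moment condition (C3) of El Anbari and Mkhadri.

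\section{Computation and tuning parameters}
The selector needs $X$, $\sigma$ and a value of $\eta$. Since $\Omega(\eta)$ decreases with $\eta$, the true signal strength need not be known. One may fix a target error probability and take the smallest $\eta$ for which the bound in Theorem \ref{select} meets it. The underlying tests solve a convex problem of infinite dimension, and we do not give an efficient algorithm for them.

The minimization defining $J_j$ is not convex, but it has simple bounds. Let $G_j=\eta^2/\{8\sigma^2[(X^tX)^{-1}]_{jj}\}$ be the corresponding exponent for Gaussian errors. Inequalities (\ref{psi}) and (\ref{lev}) below give
$$
\frac1{2h}\log(1+2hG_j)\le J_j\le G_j .
$$
Under (C1), it follows that $J_j\ge2\log p$ as soon as $\eta^2\ge16\sigma^2p^{4h}(\log p)/(bn)$. So under (C1) and (C2), with $p\to\infty$, a signal of size $p^{o(1)}/\sqrt n$ is always enough.

\section{Examples}
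The first example compares two designs with the same Gram matrix and the same hat matrix. Let $p\to\infty$ along powers of two, let $m\to\infty$ at any rate, and put $n=pm$ and $t^2=n\eta^2/\sigma^2$. With $C_p$ a Hadamard matrix and $1_m$ a column of ones, define
$$
X^{(1)}=\sqrt p\,I_p\otimes1_m,\qquad X^{(2)}=C_p\otimes1_m .
$$
Both satisfy $X^tX=nI$, and they have the same column space, with $h=1/m$.

\begin{prop}\label{two}
For $X^{(1)}$ we have $J_j=\frac m2\log\{1+t^2/(4m)\}$. For $X^{(2)}$ we have $J_j\sim t^2/8$, uniformly in $j$, when $t^2$ is of order $\log p$.
\end{prop}

By Remark 1, the threshold for $X^{(2)}$ is $t^2\sim8\log p$, however slowly $m$ grows. For $X^{(1)}$ with $m\sim\sqrt{\log p}$, it is $t^2=\exp\{(2+o(1))\sqrt{\log p}\}$.

The second example shows that some loss depending on $h$ is unavoidable in Theorem \ref{test}.

\begin{prop}\label{loss}
Fix an odd integer $m$, and let $X=I_p\otimes1_m$, so that $h=1/m$. Take $\sigma=1/2$, $\Theta_0=\{0\}$ and $\Theta_1=\{\beta:\sum_j\beta_j=\sqrt p\log p\}$. As $p\to\infty$, we have $J\to\infty$ and
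$\mathcal R(\Theta_0,\Theta_1)\ge\exp\{-(1-h+o(1))J\}$.
\end{prop}

\section{Discussion}
Under the design conditions of the AdaGril oracle theorem, the limit of variable selection with bounded error variances is described by $p$ deterministic optimization problems. They differ from their Gaussian counterparts in that $x^2$ is replaced by $\log(1+x^2)$.

Some questions remain open. For identically distributed errors, our bounds differ by a constant factor in the exponents. Our lower bounds use vectors with many non-zero coordinates, and a known sparsity level could lower the threshold. The best relative loss in the upper bound of Theorem \ref{test} lies between the orders $h$ and $\sqrt h$. Finally, we do not know whether the threshold can be attained in polynomial time.

\section{Proofs}
Put $\psi(x)=\log(1+x^2)$ and $\Psi(g)=\sum_i\psi(g_i)$, so that $J(v)=\frac12\Psi(Xv/(2\sigma))$. We use the elementary inequalities
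\begin{equation}\label{psi}
\frac{x^2}{1+x^2}\le\psi(x)\le x^2,\qquad \psi(rx)\le r^2\psi(x)\quad(r\ge1),
\end{equation}
\begin{equation}\label{par}
\psi(u+x)+\psi(u-x)\le2\psi(u)+2\psi(x).
\end{equation}
The last one holds because its left side is $\log\{(1+u^2+x^2)^2-4u^2x^2\}$.

If $g\in V$, then $g_i^2\le h\|g\|^2$ for all $i$. By concavity, $\psi(g_i)\ge g_i^2\log(1+h\|g\|^2)/(h\|g\|^2)$. Summing over $i$ gives
\begin{equation}\label{lev}
\max_i\psi(g_i)\le\log(1+h\|g\|^2)\le h\Psi(g)\qquad(g\in V).
\end{equation}

We write $\KL$ for the Kullback--Leibler divergence between the laws of two variables, and $I(\cdot\,;\cdot)$ for mutual information. Let $W$ have density $\frac2\pi(1+x^2)^{-2}$. It is symmetric with variance $1$. By symmetry and (\ref{par}),
\begin{equation}\label{student}
\KL(W+x\,\|\,W)=2\,\E\{\psi(W+x)-\psi(W)\}\le2\psi(x).
\end{equation}

\subsection{Convex hypotheses}
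The first lemma makes every coordinate of a random vector nearly constant by revealing little information. This idea comes from the measure decompositions of Eldan (2020); see also El Alaoui and Montanari (2022). The process we use is a localization by linear tilts, in the sense of Chen and Eldan (2022). What we add is a bound on the information by the logarithmic cost of the conditional mean, with a factor that is small when the leverage is small.

\begin{lem}\label{local}
Let $d$ be a random vector taking finitely many values in $V$, and let $K>0$. There is a discrete variable $Z$, generated from $d$ and independent randomness, such that $g=\E(d\mid Z)$ satisfies
$$
\max_i\Var(d_i\mid Z)\le Kh\quad\text{a.s.},\qquad I(d;Z)\le4(h+1/K)\,\E\Psi(g).
$$
\end{lem}

\begin{proof}
Fix $\rho>0$ such that $\rho$ times the diameter of the support of $d$ is at most $1$. We generate signs $s_1,s_2,\dots$, and let $\mathcal F_k$ be generated by the first $k$ of them. Put $g^{(k)}=\E(d\mid\mathcal F_k)$. Let $\lambda_k$ be the largest eigenvalue of $\Cov(d\mid\mathcal F_k)$, with unit eigenvector $v^{(k)}$. This matrix has its range in $V$, so it is at most $\lambda_kH$. Hence
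\begin{equation}\label{coord}
\Var(d_i\mid\mathcal F_k)\le h\lambda_k .
\end{equation}
Stop at the first time $k^*$ with $\lambda_{k^*}\le K$. For $k<k^*$, draw $s_{k+1}\in\{-1,1\}$ with
$$
\E(s_{k+1}\mid d,\mathcal F_k)=\rho\,\langle v^{(k)},d-g^{(k)}\rangle .
$$
Given $\mathcal F_k$ this sign is fair, and Bayes' formula gives
$g^{(k+1)}=g^{(k)}+s_{k+1}\rho\lambda_kv^{(k)}$.
The martingale $g^{(k)}$ is bounded and its steps have length at least $\rho K$, so $\E k^*<\infty$. Let $Z=(s_1,\dots,s_{k^*})$, which has finite entropy. The variance bound follows from (\ref{coord}).

Let $\phi(x)$ be the divergence of a sign of mean $x$ from a fair sign. It satisfies $x^2/2\le\phi(x)\le x^2$. For any variable $Y$, the chain rule gives
$$
I(Y;Z)=\E\sum_{k<k^*}\phi\big(\E(s_{k+1}\mid Y,\mathcal F_k)\big).
$$
Taking $Y=d$, we obtain $I(d;Z)\le\E\sum_{k<k^*}\rho^2\lambda_k$.

Now take $Y_i=g_i+W$, with $W$ independent of everything else. On $\{k<k^*\}$,
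$$
\Cov(s_{k+1},Y_i\mid\mathcal F_k)=\rho\lambda_kv_i^{(k)},\qquad \Var(Y_i\mid\mathcal F_k)\le1+h\lambda_k .
$$
The inequality uses (\ref{coord}) and the fact that $g_i$ is a conditional expectation of $d_i$. By the Cauchy--Schwarz inequality,
$$
\E\big[\E(s_{k+1}\mid Y_i,\mathcal F_k)^2\mid\mathcal F_k\big]\ge\frac{(\rho\lambda_kv_i^{(k)})^2}{1+h\lambda_k}.
$$
We sum over $i$ and $k$, and use $\lambda_k>K$:
$$
\sum_iI(Y_i;Z)\ge\E\sum_{k<k^*}\frac{\rho^2\lambda_k^2}{2(1+h\lambda_k)}\ge\frac{I(d;Z)}{2(h+1/K)} .
$$
Mutual information is at most the mean divergence of the conditional laws from any fixed law. So (\ref{student}) gives $I(Y_i;Z)\le2\,\E\psi(g_i)$, and the lemma follows.
\end{proof}

The next lemma uses positive quadratic functions of the errors, in the manner of Catoni (2012).

\begin{lem}\label{quad}
Let $q_x(u)=\frac12+\frac{(1+2xu)^2}{2(1+x^2)}$. If $U$ is centered with variance at most $1/4$, then $\E q_x(U)\le1$. For all real $x,u,u'$, with $r=u-u'-x$,
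$$
\log q_x(u)+\log q_{-x}(u')\ge(1-3r^2)\,\psi(x)+\frac{2xr}{1+x^2}.
$$
\end{lem}

\begin{proof}
The first claim follows by expanding the square. For the second, put $a=(1+2xu)/\sqrt{1+x^2}$, $a'=(1-2xu')/\sqrt{1+x^2}$ and $z=xr/(1+x^2)$. Then
$$
q_x(u)q_{-x}(u')=\tfrac14(1+a^2)(1+a'^2)\ge\tfrac14\max\{(a+a')^2,1\}=\max\{(1+x^2)(1+z)^2,\tfrac14\}.
$$
If $z\ge-1/2$, the logarithm is at least $\psi(x)+2z-2z^2$. If $z<-1/2$, it is at least $-\log4\ge2z-2z^2$, and also $4z^2>1$. In both cases it is at least $\psi(x)+2z-(2+4\psi(x))z^2$. Finally $z^2\le r^2\min\{\psi(x),1/4\}$, so $(2+4\psi(x))z^2\le3r^2\psi(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
{\it Upper bound.} We may assume $11\sqrt h<1$, and rescale so that $(1+h)\sigma^2=1/4$. We may add independent $\mathrm N(0,h\sigma^2)$ variables to the responses. It is then enough to treat errors that have densities and variances at most $1/4$.

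We use the theorem of Le Cam and Kraft (Kraft 1955, Le Cam 1986, Chapter 16). For two families of densities, the smallest sum of the two maximal error probabilities is attained. It equals the supremum of $\int\min(f_0,f_1)$ over finite mixtures $f_0$ and $f_1$ from the two families.

So let $f_0=\sum_a\pi_af_{0a}$ and $f_1=\sum_{a'}\pi'_{a'}f_{1a'}$, where $f_{0a}$ has regression vector $\beta_{0a}\in\Theta_0$ and $f_{1a'}$ has regression vector $\beta_{1a'}\in\Theta_1$. Suppose that $\int\min(f_0,f_1)=e^{-\ell}>0$. We must show that $\ell\ge(1-11\sqrt h)J$.

Draw $y$ from the density $e^\ell\min(f_0,f_1)$. Given $y$, draw $a$ and $a'$ with probabilities $\pi_af_{0a}(y)/f_0(y)$ and $\pi'_{a'}f_{1a'}(y)/f_1(y)$. Set
$$
\eps=y-X\beta_{0a},\qquad\eps'=y-X\beta_{1a'},\qquad d=\eps-\eps'.
$$
The joint density of $(a,y)$ is at most $e^\ell\pi_af_{0a}(y)$. Under $f_{0a}$ the errors are independent, so Lemma \ref{quad} gives
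\begin{equation}\label{evalue}
\E\prod_iq_{x_i}(\eps_i)\le e^\ell\qquad\text{for every fixed }x\in\R^n.
\end{equation}
The same holds for $\eps'$.

The vector $d$ takes finitely many values in the convex set $X(\Theta_1-\Theta_0)$. Apply Lemma \ref{local} with $K=2/\sqrt h$. Then $g=\E(d\mid Z)$ lies in the same convex set. By (\ref{psi}) and our scaling, $\Psi(g)\ge2J/(1+h)$.

We now use the entropy inequality $\E_{P'}F\le\KL(P'\|P)+\log\E_Pe^F$. Here $P$ is the law of $\eps$ and $P'$ is its law given $Z$. Averaging over $Z$, and using (\ref{evalue}) and $I(\eps;Z)\le I(d;Z)$, we get
$$
\E\sum_i\log q_{g_i}(\eps_i)\le\ell+I(d;Z).
$$
The same bound holds for $\E\sum_i\log q_{-g_i}(\eps_i')$. Add the two bounds and apply Lemma \ref{quad} with $x=g_i$ and $r=d_i-g_i$. Given $Z$, this $r$ has mean $0$ and variance at most $Kh$. Therefore
$$
(1-3Kh)\,\E\Psi(g)\le2\ell+2I(d;Z)\le2\ell+8(h+1/K)\,\E\Psi(g).
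$$
It follows that
$$
\ell\ge\frac{1-10\sqrt h-8h}{1+h}\,J\ge(1-11\sqrt h)J .
$$

{\it Lower bound.} Rescale so that $\sigma=1/2$. Fix $\beta_0\in\Theta_0$ and $\beta_1\in\Theta_1$. Put $g=X(\beta_1-\beta_0)$ and $J'=\Psi(g)/2$, and define $\theta_i$ by $\sinh\theta_i=g_i$. Thus $\log\cosh\theta_i=\psi(g_i)/2$.

Let the coordinates of $y-X(\beta_0+\beta_1)/2$ be $\frac12s_i\cosh\theta_i$, where the $s_i$ are independent signs with
\begin{equation}\label{twopoint}
\Pr(s_i=s)=\frac{e^{\pm\theta_is}}{2\cosh\theta_i}.
\end{equation}
We take $+$ under $\beta_1$ and $-$ under $\beta_0$. These coordinates have means $\pm g_i/2$ and variance $1/4$, so both error laws belong to $\mathcal P$. With $s_i^\circ$ independent fair signs, the overlap of the two laws of $y$ is
$$
e^{-J'}\,\E\exp\Big(-\Big|\sum_i\theta_is_i^\circ\Big|\Big)\ge\exp(-J'-\|\theta\|).
$$
Comparing derivatives shows that $\sqrt{1+x^2}-1\le\log\cosh x$. Hence $\theta_i^2\le\psi(g_i)+\psi(g_i)^2/4$, and (\ref{lev}) gives
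\begin{equation}\label{theta}
\|\theta\|^2\le\Psi(g)+h\Psi(g)^2/4=2J'+hJ'^2 .
\end{equation}
Letting $J'$ tend to $J$ completes the proof.
\end{proof}

\subsection{Separating the least favorable directions}
We first construct a random element of $V$ whose coordinates are small, but whose law is cheap to translate.

\begin{lem}\label{gibbs}
Let $D\ge1$ and $\kappa=3\sqrt h$. Let $\Gamma$ have density on $V$ proportional to $\exp\{-\kappa\Psi(x)-\|x\|^2/D\}$. Then $\E\Gamma=0$ and $\max_i\E\Gamma_i^2\le\sqrt h$. For every $g\in V$,
$$
\KL(\Gamma+g\,\|\,\Gamma)\le\kappa\Psi(g)+\|g\|^2/D .
$$
\end{lem}

\begin{proof}
The law of $\Gamma$ is symmetric. This gives $\E\Gamma=0$ and, with (\ref{par}), the bound on the divergence.

Let the columns of $U$ be an orthonormal basis of $V$, and let $u_i^t$ be the rows of $U$. Then $\sum_iu_iu_i^t=I$ and $\|u_i\|^2\le h$. The function $(1+x^2)^{-\kappa}$ is proportional to $\int_0^\infty e^{-zx^2}z^{\kappa-1}e^{-z}dz$. So $\Gamma$ is a mixture of the laws $\mathrm N(0,URU^t/2)$, where
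$$
R=\Big(\sum_iz_iu_iu_i^t+I/D\Big)^{-1}
$$
and $z\in(0,\infty)^n$ has density proportional to $(\det R)^{1/2}\prod_iz_i^{\kappa-1}e^{-z_i}$.

Let $\Lambda\le D$ be the largest eigenvalue of $\E R$, with unit eigenvector $a$. Put $\ell_i=z_iu_i^tRu_i\in[0,1]$ and $F_i=(a^tu_i)(u_i^tRa)$. Since $\partial R/\partial z_i=-Ru_iu_i^tR$, we have
$$
z_i\,\partial F_i/\partial z_i=-\ell_iF_i,\qquad z_i\,\partial(\log\det R)/\partial z_i=-\ell_i .
$$
Integration by parts in $z_i$ gives $\E(z_iF_i)=\E\{(\kappa-\frac32\ell_i)F_i\}$. There are no boundary terms, because $R$ is bounded and $\kappa>0$. Now $\sum_iF_i=a^tRa$ and $\sum_iz_iF_i=1-a^tRa/D\le1$. Hence
$$
\kappa\Lambda\le1+\tfrac32\,\E\sum_i\sqrt{\ell_i}\,|F_i| .
$$
By the Cauchy--Schwarz inequality, the last expectation is at most
$$
\Big(\sum_i(a^tu_i)^2\,\E\,u_i^tRu_i\Big)^{1/2}\Big(\E\sum_iz_i(u_i^tRa)^2\Big)^{1/2}\le\sqrt{h\Lambda}\,\sqrt\Lambda ,
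$$
where we used $R(\sum_iz_iu_iu_i^t)R\preceq R$. Thus $\Lambda\le2/(3\sqrt h)$, and $\E\Gamma_i^2\le h\Lambda/2\le\sqrt h$.
\end{proof}

For the rest of this subsection we assume (C1) and (C2), and take $\sigma=1/2$. Suppose that $\sum_je^{-(1+\delta)J_j}\to\infty$. Order the values as $J_{(1)}\le J_{(2)}\le\cdots$, and let $M$ be the largest $k$ with $(1+\delta/2)J_{(k)}\le\log k$, or $0$ if there is none. The sum is at most $M+\sum_kk^{-(1+\delta)/(1+\delta/2)}$, so $M\to\infty$. Hence there are a constant $c\in(0,1/4)$ and sets $T$ of indices such that
\begin{equation}\label{T}
|T|=M\to\infty,\qquad J_j\le(1-4c)L\quad(j\in T),\qquad L=\log M .
\end{equation}
Put $D=2Le^{2hL}$. Since $h\to0$, we have $D=M^{o(1)}$. By (\ref{lev}),
\begin{equation}\label{norm}
g\in V,\quad\Psi(g)\le2L\quad\Longrightarrow\quad\|g\|^2\le D .
\end{equation}
Let $w_j=\sqrt n\,X(X^tX)^{-1}e_j\in V$, so that $w_j^tXv=\sqrt n\,v_j$. By (C1), $\|w_j\|^2\ge1/B$ and $\sum_jw_jw_j^t\preceq I/b$.

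The next lemma finds a nearly least favorable direction that obeys many prescribed linear constraints.

\begin{lem}\label{avoid}
Assume (\ref{T}), and let $n$ be large. For every subspace $F\subset\R^n$ with $\dim F\le M^{1-c}$, there are $j\in T$ and $g\in V\cap F^\perp$ such that
$$
w_j^tg=\sqrt n\,\eta,\qquad\Psi(g)\le2J_j+o(L).
$$
The remainder is uniform in $F$.
\end{lem}

\begin{proof}
For $x\in V$, consider the quadratic form
$$
\Phi_x(g)=\sum_i\frac{g_i^2}{1+x_i^2}+\frac{\|g\|^2}D\qquad(g\in V).
$$
Let $R_x$ be the inverse of its operator on $V$. Let $R_x'$ be the inverse of the operator of its restriction to $V'=V\cap F^\perp$, extended by zero. The minimum of $\Phi_x(g)$ subject to $w_j^tg=\sqrt n\,\eta$ equals $n\eta^2/w_j^tR_xw_j$ over $V$, and $n\eta^2/w_j^tR_x'w_j$ over $V'$.

On $V$ we have $\frac12I\preceq R_x\preceq DI$. Also $R_x^{-1/2}(R_x-R_x')R_x^{-1/2}$ is an orthogonal projector of rank at most $\dim F$. Therefore $R_x-R_x'\succeq0$ and
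$$
\sum_jw_j^t(R_x-R_x')w_j\le DM^{1-c}/b .
$$
Call $j$ {\it bad} for $x$ if $w_j^tR_x'w_j<(1-1/L)\,w_j^tR_xw_j$. A bad index contributes at least $1/(2BL)$ to the last sum. So for large $n$, each $x$ has at most $M^{1-c/2}$ bad indices. With $\Gamma$ as in Lemma \ref{gibbs}, some $j\in T$ is then bad for $\Gamma$ with probability at most $M^{-c/2}$. Fix this $j$.

Let $v$ attain the minimum $J_j$, and put $g^*=Xv$ and $\Gamma^*=\Gamma+g^*$. By (\ref{norm}) and Lemma \ref{gibbs}, $\KL(\Gamma^*\|\Gamma)\le2\kappa L+1$. Let $E$ be the event that $j$ is not bad for $\Gamma^*$. The inequality $P'(A)\log\{1/P(A)\}\le\KL(P'\|P)+\log2$ gives
$$
\Pr(E^c)\le\frac{2\kappa L+1+\log2}{cL/2}=o(1).
$$
On $E$, let $\tilde g$ minimize $\Phi_{\Gamma^*}$ over $V'$ subject to $w_j^t\tilde g=\sqrt n\,\eta$. Then $\Phi_{\Gamma^*}(\tilde g)\le\Phi_{\Gamma^*}(g^*)/(1-1/L)$.

Put $S=\sum_ig_i^{*2}/(1+g_i^{*2})$, so that $S\le2L$. Since $1+g_i^{*2}\le(1+\Gamma_i^{*2})(1+|\Gamma_i|)^2$, Lemma \ref{gibbs} gives $\E\Phi_{\Gamma^*}(g^*)\le(1+o(1))S+1$. Consequently
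$$
\E\{\Phi_{\Gamma^*}(\tilde g)\mid E\}\le S+o(L).
$$
Define $g=\E(\tilde g\mid E)$. It lies in $V'$ and satisfies $w_j^tg=\sqrt n\,\eta$. By the Cauchy--Schwarz inequality,
$$
g_i^2\le\E\Big(\frac{\tilde g_i^2}{1+\Gamma_i^{*2}}\,\Big|\,E\Big)\ \E(1+\Gamma_i^{*2}\mid E).
$$
The last factor is at most $(1+g_i^{*2}+\sqrt h)/\Pr(E)\le(1+o(1))(1+g_i^{*2})$, uniformly in $i$. Hence $\sum_ig_i^2/(1+g_i^{*2})\le S+o(L)$. By concavity of the logarithm,
$$
\Psi(g)\le\Psi(g^*)+\sum_i\frac{g_i^2-g_i^{*2}}{1+g_i^{*2}}\le2J_j+o(L).\qedhere
$$
\end{proof}

For a set $S$ of rows, $g_S$ denotes the vector that equals $g$ on $S$ and $0$ elsewhere.

\begin{lem}\label{thin}
Let $j_1,\dots,j_r$ be distinct indices, and let $S_1,\dots,S_r$ be disjoint, possibly empty, sets of rows. Let $g^k=Xv^k$ satisfy $v^k_{j_k}=\eta$ and $\Psi(g^k)\le2L$. For large $n$ there are a set $\mathcal K\subset\{1,\dots,r\}$ with $|\mathcal K|\ge rM^{-c}/2$ and vectors $\tilde v^k$ such that, for $k,l\in\mathcal K$,
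$$
\tilde v^k_{j_l}=\eta\,1\{k=l\},\qquad\|X\tilde v^k-g^k\|^2\le BM^{-c/2},\qquad\sum_{l\in\mathcal K,\,l\ne k}\|g^k_{S_l}\|^2\le M^{-c/2}.
$$
There is also a vector $\beta^0$ such that the vectors $\beta(\tau)=\beta^0+\sum_{k\in\mathcal K}\tau_k\tilde v^k$, for $\tau\in\{0,1\}^{\mathcal K}$, lie in $\Omega(\eta)$ and have distinct supports.
\end{lem}

\begin{proof}
Put $I_{kl}=\|g^k_{S_l}\|^2+n(v^k_{j_l})^2$. By (C1) and (\ref{norm}), $\sum_lI_{kl}\le(1+1/b)D$. Keep each index independently with probability $M^{-c}$. Then discard each kept $k$ for which the sum of $I_{kl}$ over the other kept $l$ exceeds $M^{-c/2}$. By Markov's inequality, a kept index is discarded with probability at most $(1+1/b)DM^{-c/2}\le1/2$. So some outcome leaves a set $\mathcal K$ of the required size.

Obtain $\tilde v^k$ from $v^k$ by setting to zero the coordinates $j_l$ with $l\in\mathcal K$ and $l\ne k$. The displayed properties follow from (C1). Finally, take $\beta^0$ equal to zero on $\{j_k:k\in\mathcal K\}$ and sufficiently large elsewhere.
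\end{proof}

\subsection{Selection and the oracle property}

\begin{proof}[Proof of Theorem \ref{select}]
{\it Part 1.} For each $j$, apply Theorem \ref{test} to $\{\beta_j=0\}$ against each of the sets $\{\beta_j\ge\eta\}$ and $\{\beta_j\le-\eta\}$. Since $J(rv)$ increases with $|r|$, both problems have exponent $J_j$. Select $j$ when at least one of the two tests exceeds $1/2$. By Markov's inequality, the decision on $j$ is wrong with probability at most $4e^{-(1-11\sqrt h)J_j}$. Now sum over $j$.

\medskip
{\it Part 2.} Take $\sigma=1/2$, with $T,M,L,c$ as in (\ref{T}). Fix $\alpha\in(0,1)$ so small that
\begin{equation}\label{alpha}
\frac{1-4c}{1-\alpha^2}<1-\frac{15c}4 .
\end{equation}

{\it Step 1: the directions.} We choose $j_k$ and $g^k$ for $k=1,\dots,r=\lceil M^{1-2c}\rceil$. Given $g^k$, put
$$
S_k=\{i:|g_i^k|>\alpha\},\qquad a^k=g^k-g^k_{S_k}.
$$
At stage $k$, apply Lemma \ref{avoid} with $F$ spanned by $w_{j_l}$, $a^l$ and the coordinate vectors of $S_l$, for all $l<k$. This gives
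$$
\Psi(g^k)\le2(1-4c)L+o(L)\le2L .
$$
Hence $|S_k|\le2L/\psi(\alpha)$, so $\dim F\le M^{1-c}$ at every stage. The sets $S_k$ are disjoint. The indices $j_k$ are distinct, because $w_{j_k}^tg^k\ne0$.

Apply Lemma \ref{thin}, and from now on keep only the indices in $\mathcal K$. Thus $|\mathc K|\ge M^{1-3c}/2$. For $l<k$ we have $\langle g^k,a^l\rangle=0$, and so
\begin{equation}\label{orth}
|\langle a^k,a^l\rangle|=|\langle g^k_{S_k},g^l_{S_k}\rangle|\le\sqrt D\,M^{-c/4}=o(1).
\end{equation}
Moreover, (\ref{psi}) gives $\|a^k\|^2\le(1+\alpha^2)\sum_{i\notin S_k}\psi(g_i^k)=O(L)$.

{\it Step 2: the errors.} Let $\tau$ be uniform on $\{0,1\}^{\mathcal K}$, and let $\beta^*=\beta(\tau)$. Put $S=\bigcup_{k\in\mathcal K}S_k$, and let $\xi$ be an independent standard Gaussian vector. For $i\notin S$, let $\eps_i=\xi_i/2$. For $i\in S_k$, define $\theta_i$ by $\sinh\theta_i=g_i^k/\sqrt{1-\alpha^2}$. Given $\tau$, draw independent signs $s_i$ as in (\ref{twopoint}), with $+$ if $\tau_k=1$ and $-$ otherwise. Set
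$$
\eps_i=\tfrac12\sqrt{1-\alpha^2}\,s_i\cosh\theta_i-(\tau_k-\tfrac12)g_i^k+\tfrac12\alpha\xi_i .
$$
Given $\tau$, these errors are independent and centered, with variance $1/4$.

Let $\Delta$ be the diagonal matrix with entries $1/\alpha$ on $S$ and $1$ elsewhere. The response $y$ is a known affine function of $s$ and of
$$
y'=\sum_k\tau_k\mu^k+\xi,\qquad\text{where }\ \mu^k=2\Delta(X\tilde v^k-g^k_{S_k}).
$$
It therefore suffices to show that $\tau$ cannot be recovered from $(s,y')$. Lemma \ref{thin} gives $\|\mu^k-2a^k\|=O(M^{-c/4})$. With (\ref{orth}), this yields $|\langle\mu^k,\mu^l\rangle|\le1$ for $k\ne l$ and large $n$.

{\it Step 3: changing one bit.} Condition on $\tau$. Changing the bit $\tau_k$ adds to the log-likelihood of $(s,y')$ the amount
$$
\Lambda_k=2(1-2\tau_k)\sum_{i\in S_k}\theta_is_i+\zeta_k-\tfrac12\|\mu^k\|^2,\qquad\zeta_k=(1-2\tau_k)\langle\mu^k,\xi\rangle .
$$
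We have $\E e^{\Lambda_k/2}=e^{-b_k}$, where, by (\ref{psi}),
$$
b_k=\sum_{i\in S_k}\log\cosh\theta_i+\frac{\|\mu^k\|^2}8\le\frac{\Psi(g^k)}{2(1-\alpha^2)}+o(1).
$$
Let $\tilde\E$ be the expectation under the law tilted by $e^{\Lambda_k/2}$. Under this law the signs in $S_k$ are fair, and $\zeta_k-\|\mu^k\|^2/2$ is a centered Gaussian independent of them. So $\Lambda_k$ is symmetric, with variance $4\sum_{i\in S_k}\theta_i^2+\|\mu^k\|^2$. By (\ref{theta}), applied to $g^k/\sqrt{1-\alpha^2}$, this variance is $O(L+hL^2)=o(L^2)$. Jensen's inequality and (\ref{alpha}) now give, for large $n$,
\begin{equation}\label{flip}
\Pr(\Lambda_k\ge0)\ge\tfrac12e^{-b_k}\,\tilde\E e^{-|\Lambda_k|/2}\ge e^{-b_k-o(L)}\ge M^{-1+15c/4}.
\end{equation}

{\it Step 4: many bits can be changed.} Split $\mathcal K$ into $\lfloor M^{c/2}\rfloor$ groups, each of size at least $M^{1-7c/2}/4$. Fix one group. All maxima below are over this group.

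Let $\zeta_k'\sim\mathrm N(0,\|\mu^k\|^2)$, and let $\chi_0$ and $\chi_k$ be standard normal, all independent of each other and of the data. The vectors $(\zeta_k+\chi_k)_k$ and $(\zeta_k'+\chi_0)_k$ have the same variances. The covariances of the first are at most $1$, and those of the second equal $1$. By the inequality of Slepian (1962), for all numbers $x_k$,
$$
\Pr(\zeta_k+\chi_k\le x_k\text{ for all }k)\le\Pr(\zeta_k'+\chi_0\le x_k\text{ for all }k).
$$
Define $\Lambda_k'$ by replacing $\zeta_k$ with $\zeta_k'$ in $\Lambda_k$. Each $\Lambda_k'$ has the law of $\Lambda_k$, and they are independent because the $S_k$ are disjoint. Applying Slepian's inequality given $s$, and then (\ref{flip}), we obtain
\begin{align*}
\Pr\big(\max\Lambda_k\le-4\sqrt L\big)
&\le\Pr\big(\max\chi_k>2\sqrt L\big)+\Pr\big(\chi_0+\max\Lambda_k'\le-2\sqrt L\big)\\
&\le M^{-1}+M^{-2}+\exp(-M^{c/4}/4)=o(1).
\end{align*}
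By Markov's inequality, with probability tending to one at least half of the groups contain an index with $\Lambda_k>-4\sqrt L$. In that case $\sum_{k\in\mathcal K}e^{\Lambda_k}\ge M^{c/4}$ for large $n$, so the posterior probability of the true $\tau$ is at most $M^{-c/4}$.

Let $\hat\tau$ be any estimator. Conditioning on the data shows that the event ``$\hat\tau=\tau$ and the posterior probability of $\tau$ is at most $M^{-c/4}$'' has probability at most $M^{-c/4}$. Hence $\Pr(\hat\tau=\tau)\to0$. The support of $\beta(\tau)$ determines $\tau$, so $\mathcal E(\eta)\to1$.

\medskip
{\it Part 3.} Let $v$ attain $J_j$. Take $\beta^0$ with $\beta_j^0=0$ and all other coordinates large. Then $\beta^0$ and $\beta^0+v$ lie in $\Omega(\eta)$ and have different supports. Theorem \ref{test} gives $2\mathcal E(\eta)\ge\exp(-2J_j-\sqrt{2J_j})$, and therefore $\min_jJ_j\to\infty$. By part 2, applied along subsequences, $\sum_je^{-(1+\delta/2)J_j}$ is bounded. Multiplying it by $e^{-\delta\min_jJ_j/2}$ proves the claim.
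\end{proof}

\begin{proof}[Proof of Theorem \ref{iid}]
{\it Part 1.} By Theorem \ref{select}, $\hat\A=\A$ with probability tending to one. On this event, and before exact zeros are replaced,
$\hat\beta_\A=N_\A(\Sigma_\A+\lambda_2Q_\A)^{-1}X_\A^ty$. The statistic then equals
$$
u^t\Sigma_\A^{-1/2}X_\A^t\eps+u^t\Sigma_\A^{-1/2}\big\{\Sigma_\A(I-N_\A^{-1})-\lambda_2Q_\A N_\A^{-1}\big\}\beta_\A^* .
$$
We have $\|N_\A^{-1}\|\le1$ and $\|I-N_\A^{-1}\|\le\lambda_2\|Q\|/n$. So the second term is at most $(B+1)\lambda_2\|Q\|\,\|\beta^*\|/\sqrt{bn}=o(1)$ in absolute value. The vector $X_\A\Sigma_\A^{-1/2}u$ is a unit vector of $V$, so its entries are at most $\sqrt h$ in absolute value. By Lindeberg's theorem, the first term tends in law to $\mathrm N(0,\sigma^2)$. Replacing zeros by $1/n$ changes the statistic by $O(\sqrt{p/n})$, which tends to zero because $p/n\le h$.

{\it Part 2.} Take $\sigma=1/2$. The argument leading to (\ref{T}), applied to the numbers $16J_j$, gives a set $T$ of size $M=e^L\to\infty$ on which $16J_j\le(1-4c)L$. Apply Lemma \ref{thin} to minimizers of the $J_j$, $j\in T$, with all $S_k$ empty. We obtain at least $M^{1-c}/2$ vectors $\beta^0+\tilde v^k$ in $\Omega(\eta)$ with distinct supports.

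The function $\sqrt\psi$ is $1$-Lipschitz, and hence so is $\sqrt\Psi$. By (\ref{student}) and (\ref{psi}), the divergence of the law of $y$ under $\beta^0+\tilde v^k$ from its law under $\beta^0$ is at most
$$
2\Psi(2X\tilde v^k)\le8\Psi(X\tilde v^k)\le16J_{j_k}+o(1).
$$
By Fano's inequality, the worst error is at least $1-(1-4c)/(1-c)-o(1)$, which is bounded away from zero.
\end{proof}

\subsection{The examples}

\begin{proof}[Proof of Proposition \ref{two}]
For $X^{(1)}$ the minimum is attained at $v=\eta e_j$, which gives the formula.

For $X^{(2)}$, the same $v$ gives $J_j\le t^2/8$. Now let $v$ be a minimizer and put $g=X^{(2)}v/(2\sigma)$. Then $\Psi(g)=O(\log p)$, so $\|g\|=p^{o(1)}$ by (\ref{lev}). For fixed $\alpha>0$, only $O(\log p)$ entries of $g$ exceed $\alpha$ in absolute value. Since $|x_{ij}|=1$, these entries contribute $o(1)$ to the sum $n^{-1/2}\sum_ix_{ij}g_i=t/2$. The other entries therefore have Euclidean norm at least $t/2-o(1)$. By (\ref{psi}), $J_j\ge(1-o(1))t^2/\{8(1+\alpha^2)\}$, and $\alpha$ is arbitrary.
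\end{proof}

\begin{proof}[Proof of Proposition \ref{loss}]
Put $r=\sqrt p\log p$. Then $J=\frac m2\min\{\sum_j\psi(\beta_j):\sum_j\beta_j=r\}$. A feasible $\beta$ falls in at least one of three cases.
\begin{itemize}
\item Its coordinates with $|\beta_j|\le1$ sum to at least $r/2$. Then $\sum_j\psi(\beta_j)\ge(\log p)^2/8$.
\item More than $2\log p$ coordinates exceed $1$ in absolute value. Then $\sum_j\psi(\beta_j)\ge\log p$.
\item Some coordinate is at least $\sqrt p/4$. Then $\sum_j\psi(\beta_j)\ge\log(p/16)$.
\end{itemize}
Together with the choice $\beta=re_1$, this shows that $J\sim\frac m2\log p$.

Let the errors be i.i.d., equal to each of $\pm r$ with probability $\pi_0=1/(8r^2)$ and to $0$ otherwise. Their variance is $1/4$, and $n\pi_0\to0$. Under the alternative, take $\beta^*=re_j$ with $j$ uniform. Let $y^j$ equal $r$ on the first $(m+1)/2$ rows of group $j$, and $0$ elsewhere. Its probability is $(1+o(1))\pi_0^{(m+1)/2}$ under the null, and at least $(1+o(1))\pi_0^{(m-1)/2}/p$ under the alternative. Since $\pi_0<1/p$, the overlap of the two laws is at least
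$$
(1+o(1))\,p\,\pi_0^{(m+1)/2}=p^{-(m-1)/2+o(1)}=\exp\{-(1-h+o(1))J\}.\qedhere
$$
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. {\it Ann. Statist.} 46.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 48.

Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. {\it Proc. FOCS}.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. {\it Ann. Statist.} 19.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. {\it IEEE Trans. Inform. Theory} 68.

El Anbari, M. and Mkhadri, A. (2013). The adaptive Gril estimator with a diverging number of parameters. arXiv:1302.6390.

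Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. {\it Probab. Theory Related Fields} 176.

Fan, J., Fan, Y. and Barut, E. (2014). Adaptive robust variable selection. {\it Ann. Statist.} 42.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\it J. Amer. Statist. Assoc.} 96.

Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. {\it Bernoulli} 26.

Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. {\it Electron. J. Stat.} 9.

Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. {\it J. Mach. Learn. Res.} 17.

Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. {\it Ann. Statist.} 1.

Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. {\it J. Mach. Learn. Res.} 15.

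Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. {\it Univ. California Publ. Statist.} 2.

Le Cam, L. (1986). {\it Asymptotic Methods in Statistical Decision Theory}. Springer.

Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. {\it IEEE Trans. Inform. Theory} 66.

Nishiyama, T. (2020). A tight lower bound for the Hellinger distance with given means and variances. arXiv preprint.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. {\it Bell System Tech. J.} 41.

Tajdini, A., Lee, J. C. H., Scarlett, J. and Jamieson, K. (2026). Optimal linear regression without a variance. arXiv:2611.27983.

Zou, H. (2006). The adaptive Lasso and its oracle properties. {\it J. Amer. Statist. Assoc.} 101.

Zou, H. and Zhang, H. H. (2009). On the adaptive elastic-net with a diverging number of parameters. {\it Ann. Statist.} 37.
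}
\end{document}
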